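# Causal Discovery without Assuming Faithfulness: The Value of Knowing That Causes Have Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for causal discovery usually assume that the dependencies an algorithm looks for are never nearly cancelled. This is a property of the whole network, and an expert cannot certify it by inspecting individual mechanisms. We show that it can be replaced by qualitative expertise about each mechanism separately: causes promote their effects, with diminishing returns. This class of mechanisms has nonempty interior and contains the noisy-OR. We prove that every discrete network built from such mechanisms, with no inactive cause, is faithful to its graph. The result holds for every graph and every parameter value. It is sharp: any binary mechanism outside the class can be combined with noisy-ORs to hide an edge. We then determine the sample complexity. For $N$ variables, fixed bounds on in-degree and probabilities, and edge strength $\theta$, recovering the equivalence class with confidence $1-\alpha$ takes $\Theta(\theta^{-4}\log(N/\alpha))$ samples, with no dependence on the alphabet sizes. A known causal order reduces this to $\Theta(\theta^{-2}\log(N/\alpha))$. If only the signs of the effects are known, no sample size suffices.

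## 1. Introduction

Constraint-based causal discovery reads a graph from the conditional independence (CI) relations in observational data. The method is valid when the distribution is *faithful*, meaning that every independence reflects the graph and none comes from cancellation between paths. With finitely many samples, near-cancellations must be excluded too.

Wadhwa and Dong (2021) asked how many samples causal discovery needs for discrete variables, and how many of them domain expertise can save. They assume that every conditional dependence has size at least $\epsilon$, and they model expertise as the answers to some CI queries. Assumptions of this kind are standard, but they remove a central difficulty of the problem. Even when every direct effect is large, conditioning on a common effect can cancel one of them exactly. Whether this happens depends on numerical relations between different mechanisms, which an expert is unlikely to know.

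We ask whether expertise can supply this missing guarantee. Is there a qualitative property of individual mechanisms that prevents cancellation, however the mechanisms are wired together?

For a binary effect, the *causal power* of a cause is the fraction of otherwise absent effects that it produces (Cheng, 1997). We say that a mechanism has *diminishing returns* if each causal power is nonnegative and does not grow when further causes are added. Our contributions are the following.

- **Diminishing returns imply faithfulness.** If no cause is inactive, the distribution is faithful for every graph and every parameter value (Theorem 1). This covers variables with any finite number of ordered levels, and any of the variables may be hidden. Among binary classes containing the noisy-OR, the condition cannot be relaxed (Theorem 2).
- **We determine the sample complexity without assuming faithfulness.** The required dependencies are bounded below in terms of individual edge strengths. The resulting rate is optimal in the number of variables, the edge strength and the confidence level (Theorems 3 and 4). Out-degrees and alphabet sizes are unrestricted.
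- **We quantify three levels of expertise.** Known signs, diminishing returns, and diminishing returns with a known order lead to sample complexities $\infty$, $\Theta(\theta^{-4}\log(N/\alpha))$ and $\Theta(\theta^{-2}\log(N/\alpha))$, respectively (Corollary 3).

The proofs rest on one observation. When the conditioning variables are all observed to be *absent*, every path contributes dependence of the same sign.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the results. Section 5 works through an example, and Section 6 concludes.

## 2. Related Work

Faithfulness holds for almost every parameter value (Spirtes et al., 2000; Meek, 1995a), but it does not give uniform consistency (Robins et al., 2003). Uniform guarantees therefore assume a margin, known as strong faithfulness (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007). Uhler et al. (2013) showed that this margin fails on a large part of the Gaussian parameter space. Weaker versions, such as adjacency and triangle faithfulness, still assume that particular cancellations do not occur (Ramsey et al., 2006; Spirtes and Zhang, 2014).

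For discrete variables, Wadhwa and Dong (2021) combine a margin assumption with the CI tester of Canonne et al. (2018). Their bound is exponential in $N$, or polynomial in $N$ under a sparsity prior. Gao, Wang and Aragam (2025) obtain minimax rates logarithmic in $N$ for poly-forests, again under an assumed margin. We treat general graphs and derive the margin.

Other work replaces faithfulness by a functional form or by a condition relating different mechanisms. Examples are linear non-Gaussian models (Shimizu et al., 2006), equal error variances (Peters and Bühlmann, 2014), Poisson models (Park and Raskutti, 2015), and conditions on entropies or second moments (Gao and Aragam, 2021; Barik and Honorio, 2018). For undirected models, bounds on individual interactions suffice for learning from logarithmically many samples (Bresler, 2015; Klivans and Meka, 2017). Theorem 3 is a guarantee of that type for directed models.

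Several earlier ideas are close to ours.

- Qualitative probabilistic networks describe mechanisms by the signs of influences and synergies (Wellman, 1990; Wellman and Henrion, 1993; Druzdzel and Henrion, 1993). In that language, our binary condition asks for positive influences and nonnegative product synergy when the effect is absent. VanderWeele and Robins (2009) also derive signs for conditional covariances.
- It is well known that an absent noisy-OR effect does not couple its parents. Hyttinen et al. (2011) study the identification of noisy-OR models from experiments.
- For noisy-OR networks, nonnegativity of the covariance in Lemma 4 follows from percolation inequalities of van den Berg and Kahn (2001) and van den Berg, Häggström and Kahn (2006). Mossel and Roch (2010) prove a different local-to-global principle for diminishing returns, concerning the expected spread of influence.
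- Fallat et al. (2017) show that strictly positive, totally positive distributions are faithful to an undirected graph. Bresler, Koehler and Moitra (2019) learn ferromagnetic models by pinning variables to a common value. Our distributions are generally not totally positive, because they exhibit explaining away.

We know of no earlier qualitative condition on individual mechanisms that guarantees faithfulness on every directed acyclic graph.

### 2.1 Notation

Functions are defined on products of finite integer intervals $\{0,\dots,\ell\}$, ordered coordinatewise. We write $e_u$ for a unit vector and $\partial_u f(x)=f(x+e_u)-f(x)$. The set of arguments on which $f$ depends is $\operatorname{dep}(f)$. The parents of node $j$ are $\operatorname{pa}(j)$, and $X_S=(X_u)_{u\in S}$. Each node counts as its own ancestor and descendant. Logarithms are natural.

## 3. Mathematical Preliminaries

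### 3.1 Causal models

**Definition 1 (Network).** A *network* consists of a directed acyclic graph (DAG) $G$ on a set $V$ of $N$ nodes, variables $X_j\in\{0,\dots,\ell_j\}$ with $\ell_j\ge1$, and strictly positive *mechanisms* $P(x_j\mid x_{\operatorname{pa}(j)})$. Its distribution is the product of the mechanisms. We call level $0$ *absent*.

**Definition 2 (Faithfulness and patterns).** A network is *faithful* if $X_i$ and $X_j$ are dependent given $X_S$ whenever $S\subseteq V\setminus\{i,j\}$ does not d-separate $i$ from $j$. The *skeleton* of $G$ is its underlying undirected graph. A *v-structure* is a triple $i\to k\leftarrow j$ with $i,j$ nonadjacent. The *pattern* of $G$ consists of its skeleton and its v-structures.

Faithfulness for pairs implies faithfulness for sets, since two d-connected sets contain a d-connected pair. We use the following standard facts.

**Proposition 1** (Lauritzen et al., 1990; Verma and Pearl, 1990).

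1. d-separation implies conditional independence. In particular, given its parents, a variable is independent of its other non-descendants.
2. Restrict $G$ to the ancestors of $\{i,j\}\cup S$, join every two nodes with a common child, and drop the directions. Then $S$ d-separates $i$ from $j$ exactly when it separates them in this undirected graph.
3. Two DAGs have the same d-separations exactly when they have the same pattern.

The remaining orientations shared by an equivalence class follow from its pattern without further data (Meek, 1995b).

### 3.2 Mechanisms with diminishing returns

**Definition 3 (Admissible functions).** A positive function $g$ is *log-supermodular* if $\partial_u\partial_v\log g\ge0$ for all $u\ne v$. It is *admissible* if it is also nonincreasing. It is *strict* if it is admissible and $\partial_u g<0$ everywhere for each $u\in\operatorname{dep}(g)$. The *interaction graph* $\Gamma(g)$ joins $u$ and $v$ if $\partial_u\partial_v\log g>0$ somewhere.

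Admissibility and strictness are preserved by taking products and by fixing arguments. For admissible functions, $\Gamma(gh)=\Gamma(g)\cup\Gamma(h)$. If no edge of $\Gamma(g)$ crosses a partition $(L,R)$ of the arguments, then

$$g(x_L,x_R)=g(x_L,0)\,g(0,x_R)/g(0,0). \tag{1}$$

We describe the mechanism of node $j$ by the functions

$$q_{j,t}(x)=P(X_j<t\mid X_j\le t,\ X_{\operatorname{pa}(j)}=x)\in(0,1),\qquad t=1,\dots,\ell_j .$$

Thus $P(X_j\le t\mid x)=\prod_{\tau>t}q_{j,\tau}(x)$. We put $Q_j(x)=P(X_j=0\mid x)=\prod_t q_{j,t}(x)$.

**Definition 4 (Diminishing returns).** A mechanism has *diminishing returns* (DR) if every $q_{j,t}$ is admissible. It is *active* if, in addition, every $q_{j,t}$ is strictly decreasing in every parent. A network is DR, or active DR, if all its mechanisms are.

For binary variables there is a single function $q(x)=P(X_j=0\mid x)$. The causal power of $u$ in context $x$ is $1-q(x+e_u)/q(x)$, so Definition 4 is the condition stated in the introduction.

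The noisy-OR (Pearl, 1988) has $q(x)=\rho_0\prod_u\rho_u^{x_u}$ with all $\rho$'s in $(0,1)$. It is active DR, with constant causal powers. More generally, $q(x)=\exp(-\phi(\sum_u c_ux_u))$ is active DR when all $c_u>0$ and $\phi$ is positive, strictly increasing and concave. If $\phi$ is strictly concave, every defining inequality is strict. The class therefore contains an open set of probability tables and imposes no parametric form.

For the finite-sample results we add quantitative conditions, each concerning a single mechanism.

**Definition 5 (The class $\mathcal M$).** Fix $d\ge1$, $0<\beta<p<1$ and $\theta>0$. Let $\mathcal M$ be the class of DR networks on $N$ nodes, with arbitrary finite alphabets, such that every node $j$ satisfies:

1. $|\operatorname{pa}(j)|\le d$;
2. $\beta\le P(X_j\ne0\mid x)\le p$ for every parent configuration $x$;
3. $P(X_j\ne0\mid e_u)-P(X_j\ne0\mid 0)\ge\theta$ for every parent $u$.

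We write $K=(1-p)^{-d}$.

Condition 3 says that each cause, acting alone, has an effect of size at least $\theta$. Networks in $\mathcal M$ need not be active.

## 4. Faithfulness and Sample Complexity under Diminishing Returns

We first show that admissibility survives summing out a variable. We then use this to prove faithfulness and to bound the number of samples.

### 4.1 Summing out a variable

A sum of log-supermodular functions need not be log-supermodular. The following mixtures are an exception.

**Lemma 1.** *Let $g_0,g_1,q$ be log-supermodular. Suppose that $q<1$ is nonincreasing and that $r=g_1/g_0\le1$ is nondecreasing. Then $\bar g=qg_0+(1-q)g_1$ is log-supermodular.*

*If $r<1$, then $\partial_u\partial_v\log\bar g>0$ on a unit square with directions $u\neq v$ in each of the following cases:*

*(a) $\partial_u\partial_v\log g_0>0$ or $\partial_u\partial_v\log g_1>0$ on that square;*

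*(b) the pair $(q,r)$, restricted to that square, depends on both $u$ and $v$.*

*Proof.* Extend $a=\log q$, $b=\log r$ and $c=\log g_0$ bilinearly from the four corners to the whole square. Subscripts denote partial derivatives. The hypotheses give $a<0$, $b\le0$ and

$$a_u,a_v\le0,\qquad b_u,b_v\ge0,\qquad a_{uv},\ c_{uv},\ (b+c)_{uv}\ge0 .$$

At the corners, $\log\bar g=c+\varphi(a,b)$, where $\varphi=\log D$ and $D=e^a+e^b-e^{a+b}$. Direct differentiation gives

$$\varphi_a=\frac{e^a(1-e^b)}{D}\in[0,1),\qquad \varphi_b=\frac{e^b(1-e^a)}{D}\in(0,1),$$

$$\varphi_{aa}=\varphi_a(1-\varphi_a),\qquad \varphi_{bb}=\varphi_b(1-\varphi_b),\qquad \varphi_{ab}=-\frac{e^{a+b}}{D^2}.$$

The mixed derivative of $c+\varphi(a,b)$ equals

$$(1-\varphi_b)c_{uv}+\varphi_b(b+c)_{uv}+\varphi_aa_{uv}+\varphi_{aa}a_ua_v+\varphi_{bb}b_ub_v+\varphi_{ab}(a_ub_v+a_vb_u).$$

Every term is nonnegative, and the integral of this expression over the square is $\partial_u\partial_v\log\bar g$.

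In case (a), one of the first two terms is positive. In case (b), one of $a_u,b_u$ is nonzero throughout the open square, because each is affine and has constant sign. The same holds for one of $a_v,b_v$. Since $r<1$ gives $\varphi_{aa}>0$, one of the last three terms is positive. ∎

**Lemma 2.** *Let node $k$ have a DR mechanism, and abbreviate $q_t=q_{k,t}$ and $\ell=\ell_k$. Let $g(x,x_k)$ be admissible, where $x$ includes the parents of $k$. With $X_k$ drawn from its mechanism at $x$, define*

$$\bar g_t(x)=\mathbb E[g(x,X_k)\mid X_k\le t],\qquad r_t(x)=\frac{g(x,t)}{\bar g_{t-1}(x)},\qquad g'=\bar g_\ell .$$

*(i) Each $r_t$ is nondecreasing and at most $1$, and $g'$ is admissible.*

*(ii) Suppose also that the mechanism is active, $g$ is strict, and $k\in\operatorname{dep}(g)$. Then $g'$ is strict, with $\operatorname{dep}(g')=(\operatorname{dep}(g)\setminus\{k\})\cup\operatorname{pa}(k)$. The graph $\Gamma(g')$ contains all edges of $\Gamma(g)$ not incident to $k$. The parents of $k$ and its neighbours in $\Gamma(g)$ all lie in one component of $\Gamma(g')$.*

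*Proof.* (i) Since $g$ is nonincreasing in $x_k$, we have $r_t\le1$. Also $\bar g_0=g(\cdot,0)$ and

$$\bar g_t=q_t\bar g_{t-1}+(1-q_t)\,g(\cdot,t), \tag{2}$$

$$r_{t+1}=\frac{g(\cdot,t+1)/g(\cdot,t)}{1+q_t(1/r_t-1)} . \tag{3}$$

Log-supermodularity makes each ratio $g(\cdot,t+1)/g(\cdot,t)$ nondecreasing, including $r_1$. By (3) and induction, every $r_t$ is nondecreasing.

Because $\bar g_{t-1}\ge g(\cdot,t)$, the right side of (2) is monotone in each of $q_t$, $\bar g_{t-1}$ and $g(\cdot,t)$. By induction, $\bar g_t$ is nonincreasing, and Lemma 1 shows that it is log-supermodular.

(ii) Now $r_t<1$. So (2) with $t=\ell$ shows that $g'$ strictly decreases in each parent of $k$ and in each remaining member of $\operatorname{dep}(g)$. It depends on nothing else.

An edge of $\Gamma(g)$ not incident to $k$ belongs to $\Gamma(g(\cdot,t))$ for some $t$. Lemma 1(a) carries it to $\bar g_t,\dots,\bar g_\ell$.

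If $u$ is a neighbour of $k$ in $\Gamma(g)$, then some ratio $g(\cdot,t)/g(\cdot,t-1)$ strictly increases along some step in direction $u$. By (3), so do $r_t,\dots,r_\ell$. Hence $\Psi=(q_\ell,r_\ell)$ depends on every parent and every neighbour of $k$. It remains to show that $\operatorname{dep}(\Psi)$ lies in one component of $\Gamma(g')$.

Suppose not. Then there is a partition $(A,B)$ of the arguments, crossed by no edge of $\Gamma(g')$, such that $\Psi$ depends on some $u\in A$ and some $v\in B$. Choose $x$ with $\Psi(x)\ne\Psi(x+e_u)$. By Lemma 1(b), shifting both points by one step in a coordinate of $B$ changes neither value of $\Psi$. Repeating this shows that $\Psi(x_A,\cdot)$ is constant.

Likewise, choose $x'$ with $\Psi(x')\ne\Psi(x'+e_v)$. These two values are unchanged when the coordinates in $A$ are moved from $x'_A$ to $x_A$. So $\Psi(x_A,\cdot)$ is not constant, a contradiction. ∎

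### 4.2 Faithfulness

Observing a variable to be absent multiplies the distribution by an admissible function, which Lemma 2 can handle. This alone does not prove faithfulness, because an absent noisy-OR effect does not couple its parents. Some variables must be observed to be present. The next lemma shows that this causes no cancellation when each such observation is indispensable.

We need an auxiliary function. For a strict $f<1$ and a new binary argument $z$, put

$$\omega_f(x,0)=f(x),\qquad \omega_f(x,1)=\tfrac13(\min f)\,(1+f(x)).$$

Lemma 1 with $g_0=1$, $g_1=\frac12$ and $q=f$ shows that $1+f$ is log-supermodular. The ratio $\omega_f(x,1)/\omega_f(x,0)$ is less than $1$ and strictly increases in each member of $\operatorname{dep}(f)$. Hence $\omega_f$ is strict. Its interaction graph joins $z$ to all of $\operatorname{dep}(f)$, and its other edges lie inside $\operatorname{dep}(f)$.

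The vector $(\omega_f(\cdot,0),\omega_f(\cdot,1))$ is an invertible linear image of $(1,f)$. Therefore, for any two such functions $f,h$, there is an invertible constant $2\times2$ matrix $J$ with

$$1-fh=\sum_{z,z'}\omega_f(\cdot,z)\,J(z,z')\,\omega_h(\cdot,z'). \tag{4}$$

**Lemma 3.** *Let $X$ follow an active DR network on a node set $U$, and let $y,y'$ be two additional binary arguments. Let $g(x,y,y')$ be strict, and let $f_1(x),\dots,f_n(x)$ be strict and less than $1$. Let $\Gamma$ be the union of the skeleton, $\Gamma(g)$ and all $\Gamma(f_\nu)$. Let $C_\nu$ be the complete graph on $\operatorname{dep}(f_\nu)$. Assume that:*

*(a) every node of $U$ has a descendant in $\operatorname{dep}(g)$ or in some $\operatorname{dep}(f_\nu)$;*

*(b) $y$ and $y'$ are connected in $\Gamma\cup C_1\cup\dots\cup C_n$, but not if any one $C_\nu$ is left out of this union.*

*Then the $2\times2$ matrix*

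$$Z(y,y')=\mathbb E\Big[g(X,y,y')\prod_{\nu=1}^n\big(1-f_\nu(X)\big)\Big]$$

*is invertible.*

*Proof.* We use induction on $n$.

For $n=0$, sum out the nodes in reverse topological order. The last node $k$ has no other descendant, so $k\in\operatorname{dep}(g)$ by (a), and Lemma 2(ii) applies. Condition (a) persists because the new function depends on the parents of $k$. Condition (b) persists because all former neighbours of $k$ remain connected and no other edge is lost. At the end only $y$ and $y'$ remain, so they are adjacent in $\Gamma(Z)$. This says that $\det Z>0$.

For $n\ge1$, let $L$ be the component of $y$ in $\Gamma\cup C_1\cup\dots\cup C_{n-1}$, and let $R$ be its complement. By (b), $y'\in R$. The network splits into independent networks on the two sides, and each $f_\nu$ with $\nu<n$ depends on one side only.

By (1), $g=g_Lg_R$ and $f_n=f_Lf_R$ with strict factors. Normalize so that $f_L(0)=f_R(0)=\sqrt{f_n(0)}$, which makes both factors less than $1$. Equation (4) gives $Z=Z_LJZ_R$, where

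$$Z_L(y,z)=\mathbb E\Big[g_L(X,y)\,\omega_{f_L}(X,z)\prod_{\nu<n:\ \operatorname{dep}(f_\nu)\subseteq L}\big(1-f_\nu(X)\big)\Big]$$

and $Z_R(z',y')$ is defined in the same way on $R$. Both have the form in the lemma with fewer than $n$ factors, and both inherit (a).

To check (b), allow any subfamily of $C_1,\dots,C_{n-1}$. In the left problem, $y$ is connected to $z$ exactly when $y$ can reach $\operatorname{dep}(f_n)$ inside $L$. The corresponding statement holds on the right. In the original problem, with $C_n$ also allowed, $y$ is connected to $y'$ exactly when both of these hold.

With the full family, both therefore hold. Leaving out one $C_\nu$ breaks the original connection and affects only one side, so it breaks the connection on that side. Thus both problems satisfy (b), and $Z_L$ and $Z_R$ are invertible by induction. ∎

**Theorem 1 (Faithfulness).** *Every active DR network is faithful to its graph.*

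*Proof.* Suppose that $S$ does not d-separate $i$ from $j$. Discard all nodes that are not ancestors of $\{i,j\}\cup S$, which does not change the law of the others. Let $U$ be the set of remaining nodes outside $S$. We will find a context $s\in\{0,1\}^S$ in which $X_i$ and $X_j$ are dependent.

Substitute $X_S=s$ in all mechanisms. The mechanisms of $U$ then form an active DR network. For $w\in S$, let $f_w=q_{w,1}$ and $F_w=\prod_{t\ge2}q_{w,t}$, viewed as functions of $x_U$. Node $w$ contributes the factor $F_wf_w$ if $s_w=0$, and $F_w(1-f_w)$ if $s_w=1$. Let $\omega_i,\omega_j$ be the auxiliary functions of $2^{-1-x_i}$ and $2^{-1-x_j}$, and put

$$g=\omega_i(x_i,y)\,\omega_j(x_j,y')\prod_{w\in S}F_w\prod_{w:\,s_w=0}f_w .$$

For this $g$ and the functions $\{f_w:s_w=1\}$, the matrix in Lemma 3 is

$$Z(y,y')=P(X_S=s)\;\mathbb E\big[\omega_i(X_i,y)\,\omega_j(X_j,y')\mid X_S=s\big].$$

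If $X_i$ and $X_j$ were independent in context $s$, this matrix would have rank one. It therefore suffices to choose $s$ so that Lemma 3 applies.

Condition (a) holds for every $s$. Indeed, each node of $U$ has a directed path inside $U$ to $i$, to $j$, or to a parent of a node in $S$.

For (b), let $C_w$ be the complete graph on $\operatorname{pa}(w)\cap U$. The graph $\Gamma=\Gamma_s$ of Lemma 3 consists of the skeleton on $U$, the edges $yi$ and $y'j$, and the graphs

$$E_w^s=\Gamma(F_w)\cup\Gamma(f_w)\subseteq C_w,\qquad w\in S.$$

List $S$ in topological order. Then $E_w^s$ depends only on the entries of $s$ before $w$.

Call $s$ *connecting* if $y$ and $y'$ are connected in $\Gamma_s\cup\bigcup_{s_w=1}C_w$. The all-ones context is connecting by Proposition 1(2), since two parents of a node in $U$ are already connected through that node. Let $s$ be the lexicographically smallest connecting context.

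Suppose that $s_w=1$ and that the connection survives leaving out $C_w$. Let $s'$ agree with $s$ before $w$, equal $0$ at $w$, and equal $1$ after $w$. For $v$ up to and including $w$, we have $E_v^{s'}=E_v^s$. For $v$ after $w$, the context $s'$ supplies all of $C_v\supseteq E_v^s$. So $s'$ is connecting and smaller than $s$, a contradiction. Hence (b) holds. ∎

**Corollary 1 (Hidden variables).** *Suppose that only some variables of an active DR network are observed. Their conditional independencies are exactly the d-separations among them in the full DAG.*

In particular, the faithfulness hypothesis of the FCI algorithm (Spirtes et al., 2000) holds for every noisy-OR network, whichever variables are hidden.

The next theorem shows that no binary mechanism without diminishing returns can be added to the class.

**Theorem 2 (Sharpness).** *Suppose that a mechanism for a binary node $k$ with binary parents is not DR. Then there is a network in which $k$ has this mechanism, every other mechanism is a noisy-OR, and two adjacent nodes are independent given at most one other node.*

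*Proof.* Let $q(x)=P(X_k=0\mid x)$. There are two ways for $q$ to fail to be admissible.

*Case 1: $\partial_uq(x)>0$ for some $u$ and $x$.* Make the parents of $k$ independent roots, and let those other than $u$ agree with $x$ with probability close to $1$. Then $\bar q(a)=P(X_k=0\mid X_u=a)$ satisfies $\bar q(1)>\bar q(0)$. Add a noisy-OR child $w$ of $u$ and $k$ with

$$P(X_w=0\mid X_u=a,X_k=c)=\rho^a2^{-1-c}.$$

Then $P(X_w=0\mid X_u=a)=\rho^a(1+\bar q(a))/4$. This is constant in $a$ when $\rho=(1+\bar q(0))/(1+\bar q(1))<1$. So the adjacent nodes $u$ and $w$ are independent.

*Case 2: $q$ is nonincreasing, but $\Delta\log q(x)<0$ for some $x$, where $\Delta=\partial_u\partial_v$.* Make the parents other than $u,v$ independent roots concentrated near $x$. Then $\bar q(a,b)=P(X_k=0\mid X_u=a,X_v=b)$ is nonincreasing and $\Delta\log\bar q<0$. Add a noisy-OR child $w$ of $u,v,k$ with $P(X_w=0\mid a,b,c)=\eta\,2^{-a-b}\rho^c$. Summing out $X_k$ gives

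$$R_\rho(a,b):=P(X_w=0\mid a,b)=\eta\,2^{-a-b}\big(\rho+(1-\rho)\bar q(a,b)\big).$$

Put $\psi(\rho)=\Delta\log R_\rho-\Delta\log(1-R_\rho)$. For small $\eta$, we have $\psi(0)=\Delta\log\bar q+O(\eta)<0$. Also $\psi(1)>0$, because $(1-\eta)(1-\eta/4)<(1-\eta/2)^2$. Choose $\rho\in(0,1)$ with $\psi(\rho)=0$, and let $I$ be the common value of $\Delta\log R_\rho$ and $\Delta\log(1-R_\rho)$.

The odds $(1-R_\rho)/R_\rho$ now have the form $CA^aB^b$. Here $A,B>1$, since $R_\rho$ is strictly decreasing. Therefore $I=-\Delta\log(1+CA^aB^b)<0$.

Finally, make $u$ a root and add an edge $u\to v$ with log odds ratio $-I>0$. Any strictly increasing binary mechanism with one parent is a noisy-OR. Given either value of $X_w$, the log odds ratio of $X_u$ and $X_v$ is $-I+I=0$. ∎

### 4.3 Sample complexity

To recover the pattern, we need a quantitative bound only for collider-free paths, and only in the all-absent context. Let $Y_j=\mathbf 1\{X_j\ne0\}$ and

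$$c(i,j\mid S)=\operatorname{Cov}(Y_i,Y_j\mid X_S=0).$$

**Lemma 4.** *Consider a network in $\mathcal M$ and a set $S$ with $|S|\le d$. Suppose that $i$ and $j$ are joined by a path with $L\ge1$ edges, no collider, and no node in $S$. Then*

$$c(i,j\mid S)\ \ge\ \epsilon_L:=\beta\,\theta^LK^{-(2L+1)} .$$

*Proof.* Order $U=V\setminus S$ topologically, and let $\mu$ be the law of $X_U$ given $X_S=0$.

*Step 1: the conditional laws of $\mu$.* Substituting $X_S=0$ in the mechanisms of $U$ gives a DR network. The law $\mu$ is this network reweighted by $g=\prod_{w\in S}Q_w$, which is admissible and takes values in $[1/K,1]$.

Fix $k\in U$ and sum out all later nodes. By Lemma 2(i), the result is an admissible function of $x_{\le k}$, still with values in $[1/K,1]$. Its ratios $r_t$ are therefore nondecreasing and lie in $[1/K,1]$. With $a_t=1/q_{k,t}-1$, equation (2) gives

$$\mu(X_k<t\mid X_k\le t,\ X_{<k}=x)=\frac1{1+a_t(x)r_t(x)} .$$

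This is nonincreasing in $x$. Hence so is $\mu(X_k\le t\mid X_{<k}=x)$ for every $t$.

Let $z_k(x)=\mu(X_k=0\mid X_{<k}=x)=\prod_t(1+a_tr_t)^{-1}$. Since $r_t\le1$ and the weights lie in $[1/K,1]$,

$$z_k\ge Q_k\ge1-p,\qquad 1-z_k\ge\beta/K. \tag{5}$$

For $r\in[1/K,1]$ we have $\frac{d}{da}\log(1+ar)\ge\frac1K\frac{d}{da}\log(1+a)$. So for $x\le x'$,

$$\frac{z_k(x')}{z_k(x)}\le\prod_t\frac{1+a_t(x)r_t(x)}{1+a_t(x')r_t(x)}\le\Big(\frac{Q_k(x')}{Q_k(x)}\Big)^{1/K}\le1-\frac{Q_k(x)-Q_k(x')}{K\,Q_k(x)} .$$

If all parents of $k$ are absent in $x$ and some parent is present in $x'$, then (5) and Definition 5(3) yield

$$z_k(x)-z_k(x')\ge\theta/K. \tag{6}$$

*Step 2: decomposing the covariance.* Generate $\mu$ one coordinate at a time, applying the conditional quantile functions to independent uniform variables. By Step 1, two runs with the same uniforms and ordered initial segments remain ordered. Hence

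$$A_i^k(x,t)=\mathbb E_\mu[Y_i\mid X_{<k}=x,\ X_k=t]$$

is nondecreasing in $t$. Orthogonality of martingale increments gives

$$c(i,j\mid S)=\sum_{k\in U}\mathbb E_\mu\operatorname{Cov}_\mu\big(A_i^k,A_j^k\mid X_{<k}\big).$$

Two nondecreasing functions of one variable have nonnegative covariance, so every term is nonnegative.

The given path consists of two directed branches from a node $k$, one to $i$ and one to $j$. One branch may have length zero. Keep only the term of this $k$, and put $\Delta_i(x)=A_i^k(x,1)-A_i^k(x,0)$. The function $A_i^k(x,t)-\Delta_i(x)\mathbf 1\{t\ge1\}$ is still nondecreasing in $t$, and likewise for $j$. Consequently,

$$c(i,j\mid S)\ge\mathbb E_\mu\big[z_k(1-z_k)\,\Delta_i\Delta_j\big]. \tag{7}$$

*Step 3: propagation along a branch.* Let the branch to $i$ be $k=v_0\to\dots\to v_n=i$. Let $B_i$ consist of the parents of $v_1,\dots,v_n$ that lie in $U$ but not on this branch. Then $|B_i|\le n(d-1)$.

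Couple runs $X^0\le X^1$ started from $(x,0)$ and $(x,1)$. Then $\Delta_i(x)$ is the probability that $X_i^0=0$ and $X_i^1\ne0$. Suppose that $x$ vanishes on the members of $B_i$ before $k$. Reveal the later coordinates in order, and require that:

- $X^0_u=0$ at each later $u\in B_i$;
- $X^0_v=0$ and $X^1_v\ne0$ at each $v\in\{v_1,\dots,v_n\}$.

Given any history meeting the earlier requirements, a requirement of the first kind holds with probability at least $1-p$, by (5). One of the second kind holds with probability at least $\theta/K$, by (6). Thus

$$\Delta_i(x)\ge(\theta/K)^n(1-p)^{|\{u\in B_i:\ u>k\}|}.$$

The same argument applies to $j$. By (5), requiring $X_{<k}$ to vanish on the earlier members of $B_i\cup B_j$ costs at most a factor $1-p$ for each. Since $|B_i|+|B_j|\le L(d-1)$, inequalities (5) and (7) give

$$c(i,j\mid S)\ge(1-p)\,\frac\beta K\Big(\frac\theta K\Big)^L(1-p)^{L(d-1)}\ge\beta\theta^LK^{-(2L+1)}. \qquad∎$$

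This bound does not depend on $N$ or on how many other paths join $i$ and $j$. It leads to the following variant of the Inferred Causation algorithm.

> **Algorithm 1: Causal discovery from absent contexts**
>
> **Input:** $m$ independent samples and the parameters $d,\beta,p,\theta$.
>
> 1. For each pair $\{i,j\}$ and each $S\subseteq V\setminus\{i,j\}$ with $|S|\le d$, let $\hat c(i,j\mid S)$ be the empirical covariance of $Y_i$ and $Y_j$ over the samples with $X_S=0$. Set it to $0$ if there are none.
> 2. Join $i$ and $j$ if $\hat c(i,j\mid S)>\epsilon_1/2$ for every such $S$.
> 3. For each path $i-k-j$ with $i,j$ nonadjacent, declare a v-structure if $\hat c(i,j\mid S)\le\epsilon_2/2$ for some such $S$ not containing $k$.
>
> **Output:** the resulting pattern.

Step 3 searches afresh for a separating set. A set found in Step 2 cannot be reused, because it may contain an absent collider.

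**Theorem 3 (Upper bound).** *For every network in $\mathcal M$, Algorithm 1 returns the pattern with probability at least $1-\alpha$ if*

$$m\ge\frac{49K^{11}}{\beta^2\theta^4}\log\frac{7N^{d+2}}\alpha .$$

*It returns the skeleton with probability at least $1-\alpha$ if*

$$m\ge\frac{49K^{7}}{\beta^2\theta^2}\log\frac{7N^{d+2}}\alpha .$$

*Its running time is $m\,N^{d+O(1)}$.*

*Proof.* If $i$ and $j$ are adjacent, Lemma 4 gives $c(i,j\mid S)\ge\epsilon_1$ for every $S$ considered. If they are nonadjacent, let $j$ be the later one in a topological order. Then $c(i,j\mid\operatorname{pa}(j))=0$. So Step 2 is correct if all estimation errors are below $\epsilon_1/2$.

Now consider $i-k-j$ with $i,j$ nonadjacent and $j$ later than $i$. If $k$ is a collider, then $\operatorname{pa}(j)$ avoids $k$ and gives covariance zero. Otherwise, Lemma 4 gives $c(i,j\mid S)\ge\epsilon_2$ for every $S$ avoiding $k$. Since $\epsilon_2\le\epsilon_1$, the whole pattern is correct if all errors are below $\epsilon_2/2$.

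Fix $i,j,S$ and $\epsilon\in\{\epsilon_1,\epsilon_2\}$. We have $P(X_S=0)\ge1/K$. By the Chernoff bound, at least $m/(2K)$ samples have $X_S=0$, except with probability $e^{-m/(8K)}$. Given this, Hoeffding's inequality shows that the empirical means of $Y_i$, $Y_j$ and $Y_iY_j$ are all within $\epsilon/7$ of their conditional expectations, except with probability $6e^{-m\epsilon^2/(49K)}$. The error in the covariance is then at most $3\epsilon/7<\epsilon/2$.

There are at most $N^{d+2}$ choices of $(\{i,j\},S)$. The total failure probability is therefore at most $7N^{d+2}e^{-m\epsilon^2/(49K)}$. Substituting $\epsilon_2$ and $\epsilon_1$ gives the two bounds. ∎

**Corollary 2 (Dense networks of rare events).** *Suppose that $p\le\min(1/2,C/d)$ for a constant $C$. Then $O\big(\beta^{-2}\theta^{-4}(d\log N+\log(1/\alpha))\big)$ samples suffice to recover the pattern, even when $d=N-1$.*

*Proof.* In this case $K\le e^{2pd}\le e^{2C}$. ∎

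### 4.4 The value of domain expertise

Measuring what expertise saves requires lower bounds. Let $m_{\rm pat}$ be the least sample size at which some estimator recovers the pattern with probability at least $1-\alpha$ throughout $\mathcal M$. Let $m_{\rm ord}$ be the corresponding sample size for recovering $G$ when an expert also supplies a topological order. The skeleton bound in Theorem 3 is an upper bound on $m_{\rm ord}$.

**Theorem 4 (Lower bounds).** *Suppose that $d\ge2$, $\beta\le p/4$, $\theta\le p/12$, $\alpha\le1/4$ and $n=\lfloor N/(d+1)\rfloor\ge1$. Then*

$$m_{\rm pat}\ge\frac{p(1-p)^2K}{648\,\theta^4}\log\frac n{2\alpha},\qquad m_{\rm ord}\ge\frac{(1-p)K}{2\,\theta^2}\log\frac n{2\alpha}.$$

*Both bounds hold already for binary variables.*

*Proof.* Put $b=p/2$, $A=1-b\ge1/2$, $\gamma=3\theta\le p/4$ and $D=1-b\gamma$. Call the difference in Definition 5(3) the *strength* of the edge.

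*Step 1: a collider and a chain.* Let $P_0$ be the network $1\to2\leftarrow3$ with Bernoulli$(b)$ roots and

$$P_0(X_2=0\mid x_1,x_3)=A(1-\gamma)^{x_1+x_3}.$$

Let $P_1(x)=P_0(x_1)P_0(x_2\mid x_1)P_0(x_3\mid x_2)$, a network on $1\to2\to3$. Write $\pi=P_0(X_2=1)=1-AD^2$, so that $b\le\pi\le b(1+2\gamma)$.

Both edges of $P_0$ have strength $A\gamma$. The edges of $P_1$ have strengths $AD\gamma$ and $bA\gamma/(\pi D)$. All are at least $\gamma/3=\theta$.

The conditional probabilities that $X_2=1$ lie in $[b,b+2\gamma]\subseteq[\beta,p]$. Moreover,

$$P_0(X_3=1\mid X_2=0)\ge b(1-\gamma)\ge\beta,\qquad P_0(X_3=1\mid X_2=1)\le bp/\pi\le p.$$

All mechanisms are noisy-ORs, so both networks satisfy the conditions of Definition 5.

The two laws agree when $x_2=0$, where $P_0$ factorizes. The table $P_0(x_1,1,x_3)$ has determinant $-b^2A^3\gamma^2$ and entries at least $b^3$. Each entry differs from that of $P_1$ by $b^2A^3\gamma^2/\pi\le b\gamma^2$. Hence

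$$\chi^2(P_1\|P_0)=\sum_x\frac{(P_1(x)-P_0(x))^2}{P_0(x)}\le\frac{4\gamma^4}b=\frac{648\,\theta^4}p .$$

*Step 2: masking.* Add $d-2$ independent Bernoulli$(p)$ roots, called *gates*, as parents of all three nodes. When all gates are absent, use the mechanisms above. Otherwise, let each node equal $1$ with probability $p$.

Each new mechanism has $q=q_0$ when all gates are absent and $q=1-p$ otherwise, where $q_0\ge1-p$ is the old mechanism. It is nonincreasing. Each mixed difference of $\log q$ is zero, a mixed difference of $\log q_0$, $-\partial_u\log q_0$, or $\log q_0-\log(1-p)$. All of these are nonnegative, so the mechanism is DR.

With all parents absent, each of the three nodes equals $1$ with probability at most $b+b\gamma\le5p/8$. The gate edges therefore have strength at least $3p/8\ge\theta$. We obtain two valid blocks on $d+1$ nodes, with different patterns and $\chi^2$-divergence at most

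$$\delta=648\,\theta^4(1-p)^{d-2}/p .$$

*Step 3: many blocks.* Let $\mathbb P_0$ be the law of $m$ samples from $n$ disjoint collider blocks, with any remaining nodes isolated and Bernoulli$(p)$. Define $\mathbb P_a$ by changing block $a$ to the chain. Let $E_a$ be the event that the estimator returns the pattern of this changed network.

The events $E_1,\dots,E_n$ are disjoint, and each is an error under $\mathbb P_0$. So $\mathbb P_0(E_a)\le\alpha/n$ for some $a$. By Cauchy–Schwarz,

$$\tfrac12\le(1-\alpha)^2\le\mathbb P_a(E_a)^2\le\frac\alpha n(1+\delta)^m .$$

Thus $m\ge\delta^{-1}\log(n/(2\alpha))$, which is the first bound.

*Step 4: known order.* Use two nodes and $d-1$ gates. With all gates absent, let $X_1$ be Bernoulli$(b)$, and compare $P(X_2=1)=b$ with $P(X_2=1\mid x_1)=b+\theta x_1$. The two graphs differ in one edge and share a topological order. Their divergence is

$$(1-p)^{d-1}\theta^2/(1-b)\le2\theta^2(1-p)^{d-1}.$$

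Step 3 now gives the second bound. ∎

For fixed $d,p,\beta$ in this range, Theorems 3 and 4 match up to constant factors. They also show that polynomial dependence on $K$ is necessary and sufficient.

**Corollary 3 (Three levels of expertise).** *Fix $d\ge2$, $\beta=1/10$ and $p=9/10$. Let $N>d$, $\theta\le3/40$ and $\alpha\le1/4$. Among binary networks satisfying conditions 1–3 of Definition 5, the number of samples needed to recover the pattern is as follows.*

| What the expert knows | Sample complexity |
|---|---|
| Every cause raises the probability of its effect | $\infty$ |
| In addition, returns are diminishing | $\Theta(\theta^{-4}\log(N/\alpha))$ |
| In addition, a causal order | $\Theta(\theta^{-2}\log(N/\alpha))$ |

*Proof.* The last two rows follow from Theorems 3 and 4. For the first, Section 5 exhibits two such networks on three nodes with the same distribution and different skeletons. Pad both with isolated nodes. Any estimator then errs with probability at least $1/2$ on one of them. ∎

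## 5. Numerical Illustration

The following exact calculation shows how diminishing returns prevent cancellation. Take binary variables with edges $1\to2$, $1\to3$ and $2\to3$. Let $X_1$ be a fair coin, and let $P(X_2=1\mid x_1)=3/8+x_1/4$. The marginal odds ratio of $X_1$ and $X_2$ is $25/9$.

Let $P(X_3=0\mid x_1,x_2)$ equal $9/10$ with no cause present, $1/2$ with one present, and $\tau$ with both present. A first cause then has power $4/9$, and a second has power $1-2\tau$.

| Mechanism | $\tau$ | Power of second cause | Odds ratio given $X_3=0$ | Odds ratio given $X_3=1$ |
|---|---|---|---|---|
| Diminishing returns | $2/5$ | $1/5$ | $4$ | $2/3$ |
| Noisy-OR | $5/18$ | $4/9$ | $25/9$ | $65/81$ |
| Increasing returns | $1/10$ | $4/5$ | $1$ | $1$ |

In the first two rows, explaining away reverses the association when $X_3=1$. The absent context still reveals the edge, as Lemma 4 requires.

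In the last row the edge $1\to2$ is hidden in both contexts. The distribution is exactly that of the chain $1\to3\to2$ in which each variable copies its parent with probability $3/4$. In both the triangle and the chain, all conditional probabilities lie in $[1/10,9/10]$, and every cause raises the probability of its effect by at least $1/4$. This is the pair used in Corollary 3.

## 6. Closing Remarks

Qualitative knowledge about individual mechanisms can replace the faithfulness assumption. Under diminishing returns, faithfulness of active networks is a theorem, and the sample complexity of causal discovery is controlled by individual edge strengths.

The condition is a real restriction. It excludes preventive causes and synergies, and Theorem 2 shows that, for binary variables, admitting even one such mechanism alongside noisy-ORs allows cancellation.

Three questions remain open. Our bounds do not identify the exponent of $K$. Algorithm 1 runs in polynomial time only for bounded $d$. With hidden variables, we have proved faithfulness but no uniform rate for recovering the equivalence class.
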